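# Six is the least order of a consistent rank measure of dependence between vectors of dimension at least 24

Claude

*Autonomous unpublished manuscript*

Robust model-free screening of grouped predictors against a multivariate response calls for a dependence measure that uses only coordinatewise ranks, is estimated by a U-statistic, and vanishes exactly under independence. For two scalars, a kernel of order four does this. For vectors, Hoeffding's measure of order five does it when continuous densities exist, while the known extension of the Blum–Kiefer–Rosenblatt measure to all distributions has an order that grows with the dimension. We determine the least possible order when both vectors have dimension at least 24: it is six. The main result is the lower bound. We construct one dependent, singular distribution with continuous univariate margins that is missed by every nonnegative rank measure of order at most five that vanishes under independence. It follows that no rank measure of order at most five, of any sign, is consistent for all distributions in these dimensions. Conversely, Hoeffding's measure with boxes in place of orthants has order six and is consistent for every distribution in every dimension. It has the sure screening property under a lower bound on the Kolmogorov distance from marginal independence.

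AMS 2000 subject classifications: 62H20, 62G10, 62G30.

Keywords and phrases: Feature screening, Hoeffding measure, Independence, Multivariate response, Rank correlation, U-statistic.

## 1. INTRODUCTION

Marginal screening [8] orders a large number of predictors by their dependence on the response and discards those at the bottom. To be model-free, it needs a utility that is zero only under independence. Distance correlation has this property and handles vectors, but its screening theory needs moments [13]. Yu, He and Zhou [18] therefore turned to ranks. Since Hoeffding's measure $D$ [10] can vanish under dependence, they used a modified measure $\omega$, which goes back to [3]. They conjectured that $\omega$ characterizes independence very generally, and they also recommended it for grouped predictors and multivariate responses.

The modification costs one observation: $D$ is the mean of a rank kernel of five observations, and $\omega$ of six. For scalars this cost is avoidable. The sign covariance $\tau^*$ of [1], which is related to [17], has order four and is now known to characterize independence for all bivariate laws [9]; see also [2]. Three observations are not enough [12]. These kernels underlie the high-dimensional tests of [6].

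Less is known for vectors $X\in\mathbb R^{d_1}$ and $Y\in\mathbb R^{d_2}$. Weihs, Drton and Meinshausen [16] showed that $D$ is consistent when continuous densities exist. They also gave a measure of order $d_1+d_2+4$ that is always consistent, and they conjectured that an extension $\tau_P^*$ of $\tau^*$, of order four, is consistent. Ball covariance [14] and center-outward rank statistics [15] offer other approaches, but they are not invariant under increasing transformations of the individual coordinates. We know of no earlier result that excludes order five in any dimension.

This paper asks whether any rank kernel of Hoeffding's order can repair his measure. We show that none can when $d_1,d_2\ge24$, and that order six always suffices. In these dimensions, the order used in [18] is thus the least that can work for all distributions, although the kernel must be changed. No symmetric rank covariance of [16] of order at most five, and no sum of them, is consistent for all distributions there. This includes $\tau_P^*$.

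The lower bound has two parts. First, oscillating perturbations of independent laws impose linear identities on every nonnegative kernel. First and second variations have been used for permutation patterns in [4]; our decisive identity comes from the third variation. Second, a recursive construction produces a law missed by every kernel satisfying these identities. Its basic piece is a higher-dimensional form of the square-edge example of Diakonikolas, Kane and Liu [5]. The upper bound is much easier. It adapts their Ramsey-theoretic argument for sample-spanned boxes from two-sample testing to independence.

Section 2 defines the measures and the screening rule. Section 3 states the results, and Section 4 constructs the exceptional law. The proofs are in the Appendix.

## 2. RANK-BASED MODEL-FREE FEATURE SCREENING

### 2.1 Rank measures and their order

Let $Z=(X,Y)$ have law $P$, let $Z_1,Z_2,\dots$ be independent copies, and put $d=d_1+d_2$. Write $\mathcal C$ for the class of laws whose $d$ univariate margins are continuous.

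**Definition 2.1.** A *rank kernel of order $m$* is a real function $h(z_1,\dots,z_m)$ that depends only on the signs of $z_{ik}-z_{jk}$, for $i,j\le m$ and $k\le d$. The functional $\theta(P)=Eh(Z_1,\dots,Z_m)$ is a *rank measure of order $m$*. It is *consistent* on a class of laws if, within that class, $\theta(P)=0$ exactly when $X$ and $Y$ are independent.

We may assume that $h$ is symmetric. A measure of order $m$ also has every larger order. The two measures compared in [18] are
$$D=\int(F_{X,Y}-F_XF_Y)^2\,dF_{X,Y},\qquad \omega=\int(F_{X,Y}-F_XF_Y)^2\,dF_X\,dF_Y .$$

**Remark 2.1.** For vectors, $\omega$ is not consistent on $\mathcal C$. If $X=Y=(U,1-U)$ with $U$ uniform, then $F_X(X)=0$ almost surely, so $\omega=D=0$.

**Definition 2.2.** Let $\Delta=P-P_X\otimes P_Y$, and let $[z,z']$ be the smallest closed axis-parallel box containing $z$ and $z'$. The *box Hoeffding measure* is
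$$\omega_\square(X,Y)=E\{\Delta([Z_1,Z_2])^2\}.$$

Put $\xi_i=I(X_i\in[X_5,X_6])$ and $\zeta_i=I(Y_i\in[Y_5,Y_6])$. Then $\omega_\square$ is the rank measure of order six with kernel
$$\tfrac14(\xi_1-\xi_2)(\zeta_1-\zeta_2)(\xi_3-\xi_4)(\zeta_3-\zeta_4).\tag{2.1}$$
This is the form of ball covariance [14], with boxes in place of balls. Write $\varrho(X,Y)=\sup|F_{X,Y}-F_XF_Y|$.

**Proposition 2.1.** *There are constants $c_d,\gamma_d>0$, depending only on $d$, such that $\omega_\square\ge c_d\varrho^{\gamma_d}$ for every law. In particular, $\omega_\square$ is consistent on the class of all laws.*

### 2.2 Screening procedure

Consider $p$ groups of predictors $X^{(1)},\dots,X^{(p)}\in\mathbb R^{d_1}$ and a response $Y\in\mathbb R^{d_2}$, observed on $n$ independent subjects. Let $\mathcal A$ index the active groups, on which the conditional law of $Y$ depends. Given a rank kernel, compute its U-statistic $\hat\theta_k$ for each pair $(X^{(k)},Y)$ and retain
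$$\widehat{\mathcal A}=\{k:|\hat\theta_k|\ge\tau_n\}.$$

## 3. THEORETICAL PROPERTIES

### 3.1 The least order

**Theorem 3.1** (A common exceptional law). *Let $d_1,d_2\ge24$. There is a law $P^*\in\mathcal C$, under which $X$ and $Y$ are dependent, with the following property. If a rank measure $\theta$ of order five is nonnegative on $\mathcal C$ and vanishes at all independent laws in $\mathcal C$, then $\theta(P^*)=0$.*

**Theorem 3.2** (Least order). *Let $d_1,d_2\ge24$. No rank measure of order at most five is consistent on $\mathcal C$. The least order of a consistent rank measure is six, both on $\mathcal C$ and on the class of all laws.*

Ties play no role in the obstruction, since samples from laws in $\mathcal C$ have none. The law $P^*$ is singular, and some irregularity is unavoidable because $D$ is consistent for continuous densities. The number 24 has not been optimized. When $\min(d_1,d_2)<24$, we prove only the upper bound six.

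### 3.2 Sure screening property

**Corollary 3.1.** *(i) Use the kernel (2.1), in any dimensions and with $n\ge6$. Suppose that $\varrho(X^{(k)},Y)\ge\varrho_n>0$ for all $k\in\mathcal A$, and take $\tau_n=c_d\varrho_n^{\gamma_d}/2$. With probability at least $1-2p\exp(-8\lfloor n/6\rfloor\tau_n^2)$, the set $\widehat{\mathcal A}$ contains $\mathcal A$ and contains no group that is independent of $Y$.*

*(ii) Let $d_1,d_2\ge24$, and use any rank kernel of order at most five whose mean vanishes under independence. There is a fixed model with independent groups and $\mathcal A=\{1\}$ such that $\varrho(X^{(1)},Y)>0$, yet $P(1\in\widehat{\mathcal A})\to0$ whenever $\sqrt n\,\tau_n\to\infty$.*

Our constants in (i) deteriorate very quickly with $d$, so that statement is intended for groups of fixed size.

## 4. THE EXCEPTIONAL DISTRIBUTION

For $A\subset\{1,\dots,24\}$, let $(y_A,z_{A^c})$ denote the point that takes its coordinates in $A$ from $y$ and the others from $z$.

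**Proposition 4.1.** *There are laws $P_0\ne P_1$ on $\mathbb R^{24}$ with continuous univariate margins such that $\nu=P_1-P_0$ and its distribution function $G$ satisfy the following.*

*(B1) Every 23-dimensional margin of $\nu$ is zero.*

*(B2) $P_0$ and $P_1$ are concentrated on a Borel set $S$ such that $G(x)=0$ whenever $x$ agrees with a point of $S$ in at least 18 coordinates.*

*(B3) For $P_0$-almost every $z$, every $A$ and every $\varepsilon\in\{\pm1\}^{24}$,*
$$\int G(y_A,z_{A^c})\,I\{\operatorname{sign}(y-z)=\varepsilon\}\,dP_0(y)=0 .$$

For $d_1=d_2=24$ the exceptional law is
$$P^*=\tfrac13(P_0\otimes P_0+P_0\otimes P_1+P_1\otimes P_0).\tag{4.1}$$
It differs from the product of its margins by $-\nu\otimes\nu/9\neq0$. The component $P_1\otimes P_1$ is omitted because (B3) is available only for $P_0$.

The measure $\nu$ will be carried by the corners of moving boxes. A single moving box gives (B1) and (B2), but it leaves an error in (B3). We cancel that error with further boxes of much smaller weight, and repeat.

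### 4.1 Frames and twins

Split the coordinates into four *quarters* $K_{00},K_{01},K_{10},K_{11}$ of size six. In even generations, the two *halves* are $K_{00}\cup K_{01}$ and $K_{10}\cup K_{11}$, and the quarters $K_{00},K_{11}$ are *marked*. In odd generations, the halves are $K_{00}\cup K_{10}$ and $K_{01}\cup K_{11}$, and $K_{10},K_{01}$ are marked. Thus every half meets both halves of the next generation. Within each half, call the six marked coordinates $i_1,i_2,u_1,u_2,v_1,v_2$.

A *track* is a nondegenerate compact subinterval of $(0,1)$. A *frame* $F$ has a left track and a disjoint right track in each coordinate $k$. Points $l_k(t)<r_k(t)$ run linearly through them as $t$ goes from 0 to 1. They move apart in one half, called *growing*, and towards each other in the other half. Put
$$B_F(t)=\prod_k[l_k(t),r_k(t)).$$
The corners of this box are indexed by $s\in\{\pm1\}^{24}$, with $-1$ for left. For any sign vector $s$, write $\chi(s)$ for the product of its entries.

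A *twin* $\mathcal T$ consists of two frames $F^+,F^-$ with the same growing half, subject to two conditions.

* In every coordinate, both left tracks precede both right tracks. The gap between these two groups is the *core*.
* The frames have the same tracks, except in $u_1,u_2,v_1,v_2$ of each half and in at most one unmarked coordinate. In $u_1,u_2,v_1$, the tracks of $F^-$ lie between those of $F^+$. In $v_2$, the reverse holds.

### 4.2 The tree of twins

Start with any twin in generation 0. Process the twins one at a time, generation by generation. When $\mathcal T$ is processed, it receives finitely many child twins, each with a *helper*, which is a fixed box.

Distinct tracks in a coordinate are always disjoint. Every new track is put *beside* a track of $\mathcal T$, meaning that no previously existing track separates the two. Only finitely many tracks exist at each stage, so there is room for the new ones in any prescribed order.

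Let $I$ be the growing half of $\mathcal T$ and $J$ the other half. We describe the children of *direction* $I$. Those of direction $J$ are obtained by exchanging $I$ with $J$ and $t$ with $1-t$.

**Helpers.** Each child has labels $\eta\in\{\pm1\}^I$ and $\pi\in\{-1,0,1\}^J\setminus\{0\}$. Let $N=\{k\in J:\pi_k\ne0\}$.

In a coordinate $k\in I$, the helper is *far*: it occupies $[-2,-1]$ if $\eta_k=-1$ and $[2,3]$ if $\eta_k=1$.

In a coordinate $k\in J$, the helper occupies a new track. This track lies in the core of $\mathcal T$ if $\pi_k=0$. Otherwise it lies on side $\pi_k$ of all tracks of $\mathcal T$ and of the children of direction $J$. The child's own tracks in coordinate $k$ immediately surround the helper's track, which lies in the child's core.

It remains to specify the child's tracks in $I$. The marked coordinates below are those of $I$.

**Band children.** There is one for each $\eta$, $\pi$ and side $e\in\{\pm1\}$. It uses an index $a=a(N)\in\{1,2\}$, chosen below.

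* In $i_a$, both frames use the tracks of $\mathcal T$.
* In $u_a$, one frame encloses the $e$-side track of $F^+$ and the other encloses that of $F^-$. Neither encloses any other track of $\mathcal T$. They overlap between these two tracks.
* In the other coordinates of $I$, both frames enclose all tracks of $\mathcal T$.

**Corner children.** There is one for each $\eta$, each $\pi\in\{\pm1\}^J$ and each sign vector $(s_k)$ indexed by $I\setminus\{i_1\}$.

* In $k\neq i_1$, both frames enclose the $s_k$-side tracks of $\mathcal T$ and no other track of $\mathcal T$.
* In $i_1$, one frame uses the right track of $\mathcal T$ as its right track, and the other uses the left track of $\mathcal T$ as its left track. Their remaining tracks lie in the core, so that the frames overlap.

The two frames of a corner child thus correspond to the two completions $s_I\in\{\pm1\}^I$.

The growing half of a child is the one containing $i_a$, respectively $i_1$, so motion on shared tracks is the same for parent and child. All other tracks are new. The two frames of a child coincide except in $u_a$, respectively $i_1$, and in the child's own coordinates $u_1,u_2,v_1,v_2$, where they are nested as a twin requires.

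**Separation.** Arrange the children of direction $I$ as follows.

* In $u_1$ and $u_2$, the tracks of corner children lie outside the frames of all band children that use this coordinate as $u_a$.
* In $v_1$ and $v_2$, every band child encloses every corner child, and corner children on opposite sides are disjoint.
* Number the children. Nest the band children in this order in $v_1$ and in the reverse order in $v_2$. Do likewise for corner children on a common side.

These rules give the following property.

(S) For distinct children $\mathcal U,\mathcal U'$ of direction $I$, there is a coordinate in $I$ where all tracks of $\mathcal U$ are new and lie outside both frames of $\mathcal U'$.

**Choice of $a(N)$.** For a half $H$, let $S_a(H)$ be its pair $\{i_a,u_a\}$. If $I$ contains $K_{00}$, take $a(N)=1$ when $N\subset S_1(J)$ and $a(N)=2$ otherwise. In the other direction, use the same rule with the two values exchanged. Then there are no nonempty $N\subset J$ and $N'\subset I$ with
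$$N\subset S_{a(N')}(J)\quad\text{and}\quad N'\subset S_{a(N)}(I).\tag{4.2}$$
Indeed, one inclusion would force $a(N)=a(N')$ and the other $a(N)\ne a(N')$.

The *family* of $\mathcal T$ consists of the corners of its frames at all times, together with the corners and helpers of all its descendants. It excludes the helper of $\mathcal T$ itself. Let $S$ be the family of the root.

### 4.3 Masses and weights

Give each frame of a child of direction $I$ the coefficient
$$c=\begin{cases}\sigma(-1/2)^{|N|}&\text{for the band frame enclosing the track of }F^\sigma\text{ in }u_a,\\ 2^{-12}\chi(s_I)\chi(\pi)&\text{for the corner frame corresponding to }s_I.\end{cases}\tag{4.3}$$
The two coefficients of a child are opposite. Their signs determine which frame is the child's $F^+$ and which its $F^-$.

Let $L$ be the number of children of a twin, and put $\delta=1/(4L^3)$ and $C=4/\delta^2$. Define a finite measure $\mu$ on $S$ as follows. For each twin of generation $g$:

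* spread mass $\delta^g/2$ on each $F^\sigma$, uniformly over $t$ and over the corners with $\chi(s)=-\sigma$;
* if $g\ge1$, spread mass $C\delta^g$ uniformly on its helper.

Each twin also has a weight function $w(t)\ge0$, and its frame $F^\sigma$ has signed weight $w_{F^\sigma}=\sigma w$. The root has $w=1$. For a twin of generation $g$, let $m_\eta(t)$ be the $\mu$-mass of the points $y$ in its family such that $y_J\in B_{F^+}(t)_J$ and, for every $k\in I$, $y_k$ lies outside $B_{F^+}(t)_k$ on side $\eta_k$. A child frame with label $\eta$ and coefficient $c$ receives the signed weight
$$c\,w(t)\,m_\eta(t)/(C\delta^{g+1}).\tag{4.4}$$
Finally, writing $\delta_x$ for a point mass, set
$$\nu_0=\sum_F\int_0^1w_F(t)\bigotimes_k(\delta_{l_k(t)}-\delta_{r_k(t)})\,dt,\qquad P_0=\frac{\mu}{\mu(S)},\qquad P_1=\frac{\mu+2^{-24}\nu_0}{\mu(S)}.\tag{4.5}$$

## APPENDIX A. PROOFS

**Proof of Proposition 2.1.** We follow the method of [5]. A box is now any product of intervals.

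The Erdős–Szekeres theorem [7] says that a sequence of $k^2+1$ real numbers has a weakly monotone subsequence of length $k+1$. Apply it $d$ times. Any sequence of $n_0=2^{2^d}+1$ points then contains three points that are monotone in every coordinate. Put $c=n_0^{-3}$. By a union bound, every law $R$ satisfies $E\,R([W,W'])\ge2c$ for independent $W,W'\sim R$. Hence $R([W,W'])\ge c$ with probability at least $c$.

Choose $a\in(0,1)$ with $(2d)^{1-a}(1-c)^a\le1-c/2$, and let
$$\lambda=\sup\{\Delta(Q)/P(Q)^a:\ Q\text{ a box},\ P(Q)>0\}\le1 .$$
Then $\Delta(Q)\le\lambda P(Q)^a$ for all boxes. For lower orthants $O,O'$ we have $\Delta(O^c\times O')=-\Delta(O\times O')$, and $O^c$ is a disjoint union of $d_1$ boxes. Thus $\lambda\ge\varrho/d$.

Assume $\varrho>0$, and choose $Q$ with $P(Q)>0$ and $\Delta(Q)\ge(1-c/4)\lambda P(Q)^a$. Since $\Delta(Q)\le P(Q)$, we get $P(Q)^{1-a}\ge\lambda/2$. Let $B\subset Q$ be a box with $P(B)\ge cP(Q)$. The set $Q\setminus B$ is a disjoint union of at most $2d$ boxes, so concavity gives
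$$\Delta(Q\setminus B)\le\lambda(2d)^{1-a}\{(1-c)P(Q)\}^a\le(1-c/2)\lambda P(Q)^a .$$
Therefore $\Delta(B)\ge c\lambda P(Q)^a/4$. Taking $R=P(\cdot\mid Q)$ yields
$$\omega_\square\ge cP(Q)^2\{c\lambda P(Q)^a/4\}^2\ge(c^3/16)\,\lambda^2(\lambda/2)^{4/(1-a)}.\qquad\square$$

For Proposition 4.1 we need a geometric lemma. Given a frame $F$ and a time $t$, say that $x$ *covers* coordinate $k$ if $x_k\in B_F(t)_k$.

**Lemma A.1.** *Let $F$ be a frame of $\mathcal T$ and let $y,z\in S$. For all but finitely many $t$, each of $y,z$ covers at most 17 coordinates. If together they cover all coordinates, then each covers exactly 12, and one of the following holds.*

* *Internal case: they cover the two halves of $\mathcal T$. The point covering a half $H$ is a corner of $F$ or lies in the family of a corner child of direction $H$.*
* *External case: one lies in the helper of $\mathcal T$, the other is a corner of the parent of $\mathcal T$, and they cover the two halves of the parent.*

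**Proof.** The placement rule has two consequences, both by induction over the construction.

First, a track put beside $T$, or beside such a track, and so on, stays on the same side as $T$ of every other track that existed before this chain began.

Second, let $\mathcal U$ be a child of direction $I$ and let $k\in J$. The tracks used in coordinate $k$ by the family and the helper of $\mathcal U$ form a consecutive run, which is used by no other point of $S$.

The first fact gives the following description of the family of $\mathcal T$, together with its mirror image for direction $J$.

| Point | Coordinates covered |
|---|---|
| Corner of $F$ | Exactly one half |
| Corner of the other frame of $\mathcal T$ | At most five in one of the halves |
| Family or helper of a band child of direction $I$ | A subset of $(J\setminus N)\cup S_{a(N)}(I)$ |
| Family of a corner child of direction $I$ | A subset of $I$ |
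| Helper of a corner child | None |

Each such point covers at most five coordinates in some half. So it covers at most 17 in all. It also misses a coordinate in both quarters of that half, and hence covers neither half of the parent.

Suppose that $y,z$ are both in the family and together cover everything. A corner of the other frame misses $v_j$ in both halves, where $j=1$ if $F=F^-$ and $j=2$ if $F=F^+$. No point of the family covers both of these coordinates, so such corners are excluded. A point in the third row misses $N$ and ten coordinates of $I$. Only a point in the mirror image of that row could cover these, and this would imply (4.2). Only the internal case remains.

Now let $\mathcal T$ be a child of direction $I_0$ of $\mathcal T_0$, whose other half is $J_0$. The helper of $\mathcal T$ covers exactly $J_0$. By the second fact, all other points outside the family of $\mathcal T$ miss every coordinate of $J_0$. So any further covering pair consists of a helper point and a point $x$ outside the family that covers $I_0$. We exclude all possibilities for $x$ except the corners of $\mathcal T_0$.

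* The families of the other children of direction $I_0$ are excluded by (S). The helpers of all children of direction $I_0$ are far in $I_0$.
* For a child of direction $J_0$, the family and helper lie outside $\mathcal T$ in the coordinates of that child's nonempty set $N\subset I_0$.
* If $\mathcal T_0$ is not the root, its helper is far on a half that meets $I_0$.
* Any other point outside the family of $\mathcal T_0$ lies outside the consecutive runs of $\mathcal T_0$, again on a half that meets $I_0$.

This gives the external case. $\square$

**Proof of Proposition 4.1.** *Convergence.* We first bound $m_\eta$ for a twin of generation $g$. The helpers of its children cover neither half. The helpers of its grandchildren are far in some coordinates of each half. Hence
$$m_\eta\le\sum_{j\ge0}L^j\delta^{g+j}+C\sum_{j\ge3}L^j\delta^{g+j}\le2\delta^g+2CL^3\delta^{g+3}=\delta\cdot C\delta^{g+1}.$$
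By (4.4) and induction, $w\le\delta^g$ in generation $g$. The series for $\nu_0$ therefore converges in total variation.

The corner $s$ of $F^\sigma$ receives $\nu_0$-mass $\sigma\chi(s)w(t)\,dt$. This can be negative only if $\chi(s)=-\sigma$, and then the corner has $\mu$-mass $2^{-24}\delta^g\,dt$. So $P_1$ is a probability measure. Both laws have continuous margins. They differ on the corners of the root, which no other frame shares.

*(B1) and (B2).* Property (B1) follows from the product in (4.5). Moreover, $G$ is a positive multiple of
$$G_0(x)=\sum_F\int_0^1w_F(t)\,I\{x\in B_F(t)\}\,dt .$$
Thus (B2) follows from Lemma A.1.

*(B3).* Fix $z$ in a helper or at one of the corners carrying $\mu$. We must show that the signed measure $G_0(y_A,z_{A^c})\,d\mu(y)$ has zero image under $y\mapsto\operatorname{sign}(y-z)$. Only the covering pairs of Lemma A.1 contribute. Their contributions converge absolutely and fall into the three kinds of groups below. Each group sums to zero. By symmetry we describe only direction $I$.

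One preliminary observation is needed. Consider a point in the family of a corner child. In every coordinate other than the child's shared coordinate $i_1$, it lies in the core of $\mathcal T$ or outside both frames. In $i_1$ the frames agree. So it covers the same coordinates for $F^+$ and $F^-$. The corners of either frame contribute $2^{-13}\delta^g(1-t)$ to that frame's version of $m_\eta(t)$. Hence $m_\eta(t)$ is the same for both frames.

*Group 1: the internal contributions of $\mathcal T$, when $z$ is in the family of a corner child of direction $I$.* Here $A=J$. At a given $t$, the point $z$ covers $I$ for both frames or for neither. If it does, a point $y$ counted by $m_\eta(t)$ has $\operatorname{sign}(y-z)=\eta$ on $I$. On $J$ the sign is determined by $z$, which lies outside both frames. The masses are equal and the weights are $\pm w(t)$, so the two frames cancel.

*Group 2: the external contributions of a child of direction $I$, when $z$ lies in its helper.* Here $A=I$, and $y$ is a corner of $\mathcal T$ at a time before $t$. The vector $\operatorname{sign}(y-z)$ equals $-\eta$ on $I$, $-\pi$ on $N$, and the corner index $s$ of $y$ on $J\setminus N$.

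For a band child, its two frames select the corners of $F^+$ and of $F^-$, respectively, with $s_{u_a}=e$. These sets have equal mass, and $s_{J\setminus N}$ is uniform on each. For a corner child, $N=J$, and the two selected values of $s_I$ carry equal mass. In either case the opposite weights cancel.

*Group 3: when $z$ is the corner $s$ of $F^\sigma$ at time $t_0$, the internal contribution of $F^\sigma$ with $A=J$, together with the external contributions of all children of direction $I$.* The point $z$ covers $I$ for $F^\sigma$ when $t>t_0$. For each $(\eta,\pi)$, it covers $I$ for exactly one band frame, again when $t>t_0$. If $N=J$, the same holds for exactly one corner frame.

Put
$$\varphi_\eta=\int_{t_0}^1w(t)m_\eta(t)\,dt,\qquad \mathsf u=\frac{\delta_1+\delta_{-1}}2,\qquad \mathsf v=\frac{\delta_1-\delta_{-1}}2 .$$
In coordinate $k\in J$, a point inside $B_{F^\sigma}(t)_k$ with $t>t_0$, and in particular a point of the core, lies on side $-s_k$ of $z$. Consider the part of the image measure with sign $\eta$ on $I$. By (4.3) and (4.4), it is $\varphi_\eta$ times
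$$\sigma\sum_{N\subset J}\ \bigotimes_{k\in N}(-\mathsf u)\bigotimes_{k\in J\setminus N}\delta_{-s_k}\ +\ \chi(s_I)\,\mathsf v^{\otimes J}.$$
The term $N=\emptyset$ comes from $F^\sigma$, the other terms of the sum from band children, and the last term from corner children. Since $\delta_{-s_k}-\mathsf u=-s_k\mathsf v$ and $|J|$ is even, the expression equals
$$\{\sigma\chi(s_J)+\chi(s_I)\}\,\mathsf v^{\otimes J}.$$
This is zero because $\mu$ charges only corners with $\chi(s_I)\chi(s_J)=-\sigma$. $\square$

To prove Theorem 3.1, let $\theta$ satisfy its hypotheses and let $h$ be its symmetric kernel. Write $h(\mu_1,\dots,\mu_5)$ for the integral of $h$ against a product of signed measures.

Let $x=(x_1,\dots,x_5)$ and $y=(y_1,\dots,y_5)$ be configurations without ties. Each coordinate then defines a linear order of $\{1,\dots,5\}$. For a permutation $\pi$, put
$$h_\pi(x,y)=h\big((x_1,y_{\pi(1)}),\dots,(x_5,y_{\pi(5)})\big).$$
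For an injection $M$ from a subset of $\{1,\dots,5\}$ into $\{1,\dots,5\}$, let $h_M$ be the sum of $h_\pi$ over all $\pi$ extending $M$.

An *$ij$-switch* exchanges $i$ and $j$ in a coordinate where they are adjacent. Given a configuration and $r$ switches in distinct coordinates, the *mixed difference* $\mathsf Dg$ is the alternating sum of $g$ over the resulting $2^r$ configurations. Say that $\mathsf D$ *joins* two elements $i,j$ of the domain of $M$ if it contains an $ij$-switch in an $X$-coordinate or an $M(i)M(j)$-switch in a $Y$-coordinate.

**Lemma A.2.** *If $|M|=1$, then $h_M=0$. If $|M|\in\{2,3\}$ and $\mathsf D$ joins every two elements of the domain of $M$, then $\mathsf Dh_M=0$.*

**Proof.** Relabel so that $M$ is the identity on $\{1,\dots,m\}$. We may assume that $\mathsf D$ has exactly one switch for each pair in this set and no other switches.

Represent the configuration by integer points. In each switched coordinate, give the two switched points the same value, and allow no other ties. Let $[x]$ be the uniform law on the unit cube centred at $x$. For positive probability vectors $\alpha,\beta$, put
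$$\Pi=\Big(\sum_i\alpha_i[x_i]\Big)\otimes\Big(\sum_j\beta_j[y_j]\Big).$$
This is an independent law in $\mathcal C$, so it minimizes $\theta$, with value zero. Every identity obtained below is a homogeneous polynomial identity in $\alpha$ and in $\beta$, so we may compare coefficients.

*Case $m=1$.* The mixture $(1-t)\Pi+t[x_1]\otimes[y_1]$ is a law for small $t$ of either sign. Differentiating gives $h([x_1]\otimes[y_1],\Pi,\Pi,\Pi,\Pi)=0$. The coefficient of $\prod_{i>1}\alpha_i\beta_i$ is $4!\,h_M$.

*An oscillation estimate.* For $m\ge2$ and $i\le m$, define $\Delta_i$ by multiplying $[x_i]\otimes[y_i]$ by one factor for each switch involving $i$. If that switch is in coordinate $k$, the factor is $\cos(2\pi Nz_k)$ for its smaller label and $\sin(2\pi Nz_k)$ for its larger label. Here $N$ is a large integer.

Consider $h$ evaluated at any five of the measures $\Pi,\Delta_i$. Let $n_k$ be the number of oscillating factors in coordinate $k$. Divide each unit interval into $N$ equal cells, and condition on the cells of all variables. If an oscillating variable is alone in its cell, its integral is zero, because $h$ is constant as it moves through the cell. The term is therefore
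$$O\big(N^{-\sum_k\lceil n_k/2\rceil}\big).\tag{A.1}$$

Suppose that every $n_k$ is 0 or 2. Up to an error smaller by a factor $1/N$, only those assignments matter in which each oscillating pair has a cell to itself. Integrating factors $f,g$ over that cell produces the difference of $h$ under their switch, multiplied by
$$\iint_{0<u<v<1}f(2\pi u)g(2\pi v)\,du\,dv .$$
This integral is $0$ if $f=g$, and it is $1/(4\pi)$ for cosine and sine. Consequently
$$h(\Delta_1,\dots,\Delta_m,\Pi,\dots,\Pi)=N^{-\binom m2}\{\Lambda(\alpha,\beta)+o(1)\},$$
where $\Lambda$ is a polynomial. Its coefficient of $\prod_{i>m}\alpha_i\beta_i$ is a nonzero multiple of $\mathsf Dh_M$. It suffices to show that $\Lambda=0$.

Put $\Delta=\pm\Delta_1+\Delta_2+\dots+\Delta_m$. Then $\Pi+\epsilon\Delta\in\mathcal C$ for all small $|\epsilon|$, uniformly in $N$. The constant and linear terms of $\theta(\Pi+\epsilon\Delta)$ in $\epsilon$ vanish.

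*Case $m=2$.* The estimate gives $h(\Delta_i,\Delta_i,\Pi,\Pi,\Pi)=O(N^{-2})$. The quadratic term is nonnegative, so $\pm2\Lambda/N+o(1/N)\ge0$ for both signs. Hence $\Lambda=0$.

*Case $m=3$.* Since $\Pi$ is a product law, in $h(\Delta,\Delta,\Pi,\Pi,\Pi)$ we may replace $h$ by $h_{M'}/6$, where $M'$ is the identity on $\{1,2\}$. Fix the last three points. By the case $m=2$, this kernel depends on the first two points only through the boxes containing them in the grid generated by the last three. Each $\Delta_i$ oscillates in two coordinates, so it gives mass $O(N^{-2})$ to every box. The quadratic term is thus $O(N^{-4})$.

By (A.1), the quartic and quintic terms are $O(N^{-4})$. So are the cubic terms with a repeated index, whose counts $n_k$ are $(3,2,1)$ or $(3,3,0)$. For fixed small $\epsilon>0$, therefore,
$$0\le\theta(\Pi+\epsilon\Delta)=\pm60\epsilon^3N^{-3}\Lambda+o(N^{-3}).$$
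Again $\Lambda=0$. $\square$

Define
$$K=\sum_{\pi(\{1,2\})=\{1,2\}}h_\pi .$$
This function is invariant under permutations of $3,4,5$, separately in $x$ and in $y$.

**Lemma A.3.** *We have $\mathsf DK=0$ in each of the following cases, and also with $X$ and $Y$ exchanged.*

*(a) $\mathsf D$ contains a $12$-switch in $X$.*

*(b) $\mathsf D$ contains the switches $13,34,42,25,51$ in $X$.*

*(c) $\mathsf D$ contains the switches $1j,2j,1j',2j'$ in $X$ and $1v,2v$ in $Y$, where $j,j',v\in\{3,4,5\}$ and $j\ne j'$.*

**Proof.** Part (a) follows directly from Lemma A.2.

For (b), assign to each pair $e$ the number $f(e)=\sum_{\pi(e)=\{1,2\}}\mathsf Dh_\pi$. By Lemma A.2, $f$ vanishes on the five switched pairs, and $\sum_{e\ni i}f(e)=0$ for each $i$. The other five pairs also form a cycle. Along it $f$ alternates in sign, so $f=0$. In particular $\mathsf DK=f(12)=0$.

For (c), assume $\{j,j'\}=\{3,4\}$ and $v=5$. For disjoint pairs $U,V$, let $f(U,V)$ be the sum of $\mathsf Dh_\pi$ over all $\pi$ with $\pi(\{1,2\})=U$ and $\pi(\{3,4\})=V$. Then
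$$\mathsf DK=f(12,34)+f(12,35)+f(12,45).$$

Let $U\in\{15,25\}$ and $b\notin U$. Lemma A.2 with $|M|=3$ gives $\sum_{V\ni b}f(U,V)=0$. These three equations force $f(U,V)=0$ for all three choices of $V$. Likewise $f(V,U)=0$. Thus $f$ vanishes whenever one of its arguments is $15$ or $25$.

For $a\ne b$, Lemma A.2 with $|M|=2$ gives
$$E_{ab}:=\sum_{U\ni a,\ V\ni b}f(U,V)=0 .$$
After deleting the vanishing terms, we find
$$E_{15}+E_{25}-E_{35}-E_{45}=2f(12,35)+2f(12,45),$$
$$E_{13}+E_{14}-E_{12}-E_{15}=2f(12,34).$$
Hence $\mathsf DK=0$. $\square$

**Proof of Theorem 3.1.** It suffices to treat $d_1=d_2=24$. In larger dimensions, pad each vector with copies of its first coordinate.

*Step 1: reduction to second variations.* Consider the homogeneous quintic
$$q(a)=h(R_a,\dots,R_a),\qquad R_a=\sum_{i,j\in\{0,1\}}a_{ij}P_i\otimes P_j .$$
On the positive orthant, $q$ is nonnegative and vanishes where $\det a=0$. It is therefore divisible by the irreducible polynomial $\det a$. Since $\det a$ changes sign across its zero set, the quotient vanishes there too. Thus
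$$q(a)=(\det a)^2\sum_{i,j}a_{ij}\theta_{ij}$$
for constants $\theta_{ij}$. For $R_a=P_i\otimes P_j+t\,\nu\otimes\nu$ we have $\det a=t$. Comparing coefficients of $t^2$ and averaging over permutations gives
$$\theta_{ij}=\frac{10}{12}\iint K(x,y)\,d(\nu^{\otimes2}\otimes P_i^{\otimes3})(x)\,d(\nu^{\otimes2}\otimes P_j^{\otimes3})(y).$$
We show that $\theta_{0j}=0$ for $j=0,1$. Exchanging $X$ and $Y$ then gives $\theta_{10}=0$, and (4.1) gives $\theta(P^*)=0$.

*Step 2: summation by parts.* Fix $x_3,x_4,x_5$ and $y_3,y_4,y_5$. By Lemma A.3(a), $K$ depends on points 1 and 2 only through the gaps between these fixed points that contain them in each coordinate.

A step function with jumps at $x_{3k},x_{4k},x_{5k}$ is a constant plus a linear combination of the indicators $I(\cdot\le x_{rk})$. The coefficients are its differences across these points. Apply this expansion in every coordinate, for points 1 and 2 on both sides. All terms containing a constant factor integrate to zero by (B1).

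For a map $\alpha:\{1,\dots,24\}\to\{3,4,5\}$, write $x_\alpha=(x_{\alpha(k),k})_k$. We obtain
$$\theta_{0j}=\frac{10}{12}\sum_{\alpha,\beta,\alpha',\beta'}E\{\kappa\,G(x_\alpha)G(x_\beta)G(y_{\alpha'})G(y_{\beta'})\}.\tag{A.2}$$
Here $x_3,x_4,x_5\sim P_0$ and $y_3,y_4,y_5\sim P_j$ are independent. The coefficient $\kappa$ depends only on the four maps and the orders of these points. It is obtained from $K$ by taking, in each $X$-coordinate $k$, the difference as point 1 crosses $\alpha(k)$ and the difference as point 2 crosses $\beta(k)$. The same is done in $Y$ with $\alpha',\beta'$.

Choose any distinct coordinates, and one of the two crossings in each. Then $\kappa$ is a linear combination of mixed differences of $K$ containing the chosen switches. If the other moving point lies in the way of a crossing, Lemma A.3(a) lets us move it aside.

*Step 3: the surviving terms.* By (B2), a term of (A.2) vanishes unless each of its four maps takes every value at most 17 times. Call a value *heavy* for a map if it is taken at least four times. Each map then has at least two heavy values.

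In particular, $\alpha'$ and $\beta'$ share a heavy value $v$. This provides switches $1v$ and $2v$ in distinct $Y$-coordinates. The maps $\alpha$ and $\beta$ also share a heavy value, which we may label 5.

Suppose that another value $r$ is heavy for one of $\alpha,\beta$ and is taken by the other. We can then choose the switches $1r,2r,15,25$ in four distinct coordinates. Lemma A.3(c) gives $\kappa=0$.

In the remaining terms, after relabelling, $\alpha$ takes only the values 3 and 5, and $\beta$ takes only 4 and 5. Each of these values is taken at least seven times.

*Step 4: the surviving terms vanish.* Fix an $X$-coordinate $k$. In all other coordinates, fix the orders of points $3,4,5$ and apply the differences defining $\kappa$. The result is a function $K'$ of the order of the five points in coordinate $k$.

The switches $13,15,24,25$ are available in distinct coordinates other than $k$. Hence $K'$ is invariant under

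* a $12$-switch, by Lemma A.3(a);
* a $34$-switch, by Lemma A.3(b);
* a $14$-switch or a $23$-switch, by Lemma A.3(c).

These switches connect any two orders that agree on $\{1,3,5\}$ and on $\{2,4,5\}$. So $K'$ depends only on these two restrictions. After the last two differences are taken, the result depends only on which side of $x_{5k}$ each of $x_{3k}$ and $x_{4k}$ lies.

This holds for every $k$. Thus $\kappa$ depends on $x_3$ only through $\operatorname{sign}(x_3-x_5)$. The only other factor in (A.2) involving $x_3$ is $G(x_\alpha)=G(x_{3,A},x_{5,A^c})$, where $A=\alpha^{-1}(3)$. By (B3), integration over $x_3$ gives zero. $\square$

**Proof of Theorem 3.2.** Suppose that $\theta$ has order five and is consistent on $\mathcal C$. Let $R$ be the law under which all coordinates of $X$ and $Y$ equal one uniform variable.

Take any dependent $P\in\mathcal C$. For $t>0$, the mixture $(1-t)P+tR$ gives positive probability to equality of the first coordinates of $X$ and $Y$. Its margins are continuous, so it is dependent. Hence $\theta$ has no zero on the segment from $P$ to $R$, and $\theta(P)$ has the sign of $\theta(R)$.

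One of $\pm\theta$ therefore satisfies the hypotheses of Theorem 3.1. This gives $\theta(P^*)=0$, a contradiction. Proposition 2.1 supplies a consistent measure of order six. $\square$

**Proof of Corollary 3.1.** Hoeffding's inequality [11] states that a U-statistic of order $m$, whose kernel takes values in an interval of length $\ell$, satisfies
$$P(|\hat\theta-\theta|\ge t)\le2\exp(-2\lfloor n/m\rfloor t^2/\ell^2).$$

For (i), take $m=6$ and $\ell=1/2$. Active groups have $\omega_\square\ge2\tau_n$ by Proposition 2.1, and groups independent of $Y$ have $\omega_\square=0$. A union bound gives the claim.

For (ii), Theorem 3.2 provides a dependent law with $\theta=0$. Give $(X^{(1)},Y)$ this law, and let the other groups be independent of this pair and of one another. The inequality shows that $P(|\hat\theta_1|\ge\tau_n)\to0$. $\square$
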